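# A SHORT PROOF FOR STOCHASTIC PROBING WITH INCREASING PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $n$ items with independent random values is to be selected after $k$ tests. A test compares the value of one item with the $c$-quantile of its current conditional distribution. Hoefer, Schewior, and Schmand proved that a polynomial-time testing algorithm obtains a constant fraction of what can be obtained by adaptively revealing $k+1$ values exactly. We give a short, self-contained proof of this theorem. Our algorithm fixes one threshold and stays with an item until the tests show that it does not exceed the threshold. Wald's identity then gives the ratio $\gamma/(1+\gamma)$, where $\gamma=\min\{c,1-c\}$, for all $n$ and $k$. For median tests this is $1/3$, which improves the earlier guarantees for both identical and general distributions.

**Key words.** Stochastic Probing, Quantile Tests, Prophet Inequalities

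**MSC codes.** 68W25, 68W40, 62L15

## 1. Introduction.

Probing models usually assume that inspecting an item discloses its value. An interview question or a posted price discloses much less, often a single bit. Hoefer, Schewior, and Schmand [4] model such inspections as *tests*, each of which narrows the range in which a value can lie. Their main theorem says that, up to a constant factor, $k$ tests are as useful as $k+1$ exact probes.

The obstacle to proving this is that many tests are needed to certify a rare, high value. Our proof rests on the observation that the selected item needs no certificate. Only rejections must be justified, and on average these are cheap.

**Example 1.1.** Let a value be uniform on $[0,1)$, and suppose we want to compare it with $1/3$ using median tests. The first test is at $1/2$, and the answer "above" settles the comparison. Otherwise the second test is at $1/4$, and "below" settles it. Otherwise the third test is at $3/8$, and so on. No fixed number of tests always suffices, but each test settles the comparison with probability $1/2$, so two suffice in expectation. If the budget ends first, we can keep the item. In this way we never give up a value above $1/3$. ■

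**1.1. Testing.** Item $i\in[n]$ has a value $v_i\ge0$, drawn independently from a known distribution $D_i$ with finite mean. We write $v_i=Q_i(u_i)$, where $Q_i$ is the non-decreasing quantile function of $D_i$ and the *ranks* $u_i$ are independent and uniform on $[0,1)$.

Fix $c\in(0,1)$ and let $\gamma=\min\{c,1-c\}$. For each item the algorithm knows an interval $[a,b)$ containing its rank, initially $[0,1)$. A test splits this interval at $a+c(b-a)$ and reports which part contains the rank. After at most $k$ adaptive tests, the algorithm selects one item and receives its value.

This is the model of [4] expressed in ranks. In particular, atoms are split there by an independent uniform tie-breaker $x_i$. This corresponds to $u_i=F_i(v_i-)+x_i\,(F_i(v_i)-F_i(v_i-))$, where $F_i$ is the distribution function of $D_i$.

As in [4], statements about running time concern explicitly listed discrete distributions and tests of unit cost. We count arithmetic operations. For rational data and rational $c$, all numbers involved also have polynomial length.

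**1.2. Testing versus Probing.** The benchmark $\mathrm{ProbeOPT}_{k+1}$ is the value of an optimal strategy that adaptively reveals up to $k+1$ values and takes the largest. It can simulate any testing algorithm, since such an algorithm tests or selects at most $k+1$ items.

The benchmark is the same for all $k\ge n-1$, and an algorithm may leave tests unused. We therefore assume $k\le n-1$ and put $m=k+1$.

For $t\ge0$, call $s_i(t)=\mathbf E[(v_i-t)^+]$ the *surplus* of item $i$. Let $S(t)$ be the sum of the $m$ largest surpluses. The following bound is known (see [2]), and we include its proof.

**Lemma 1.2.** *For every $t\ge0$, we have $\mathbf E[\mathrm{ProbeOPT}_{k+1}]\le t+S(t)$.*

*Proof.* Let $P$ be the set of probed items. The strategy receives at most $t+\sum_{i\in P}(v_i-t)^+$. It decides whether to probe $i$ without having seen $v_i$, so the event $i\in P$ is independent of $v_i$. Hence the sum has expectation $\mathbf E[\sum_{i\in P}s_i(t)]$, which is at most $S(t)$ because $|P|\le m$. ∎

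**1.3. Contribution and Outline.** We prove the main theorem of [4], Theorem 3.2 there, with the explicit ratio $\gamma/(1+\gamma)$. The model and the benchmark are unchanged, while the algorithm is replaced by a simpler, deterministic one. The entire proof consists of Lemma 1.2, Lemma 2.2, and the calculation in Theorem 3.1.

For median tests our ratio is $1/3$, whereas the constants in the general proof of [4] multiply to less than $1/2000$. For identical distributions, [4, Theorem 2.1 and Appendix B] gives $1-e^{-c(1-c)}-o(1)$. Our result implies this bound too, since
$$\frac{\gamma}{1+\gamma}\ \ge\ \gamma(1-\gamma)\ =\ c(1-c)\ \ge\ 1-e^{-c(1-c)} .$$

*Outline.* Section 2 introduces the testing procedure and applies it to identical distributions, where, as in [4], the distribution need not be known. Section 3 proves the main theorem. Section 4 recovers the constant ratio of [4] for a prescribed order of the items. Section 5 concludes.

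**1.4. Related Work.** The only earlier proof known to us is that of [4]. It first selects $k+1$ items using the stochastic submodular maximization theorem of Asadpour and Nazerzadeh [1], and then subsamples them. For each remaining item, it truncates, scales, and rounds the probability of being the maximum. It then shows that a logarithmic reserve of tests survives with constant probability. Small $k$ and $c\ne1/2$ are treated separately, and the constant for identical distributions comes from Feller's analysis of success runs. We need none of these steps. We do borrow from [4] the idea of examining items one at a time and, for identical distributions, of aiming at roughly the top $1/m$ of the ranks.

Our other ingredients also have earlier sources. Splitting the reward of a threshold rule into threshold and surplus, and balancing the two, comes from Samuel-Cahn's proof of the prophet inequality [6]. Gallego and Segev [2] bound adaptive probing by a min-max expression as in Lemma 1.2 and combine it with prophet-inequality arguments for exact probes. Example 1.1 is the folklore simulation of a biased coin by two fair bits on average; see Knuth and Yao [5]. Lemma 2.2(a) is a form of Wald's identity [7]. Hoefer and Schewior [3] study a different model, with identical distributions, in which a single test can use any threshold.

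What we add is the rule of keeping an undecided item, together with the accounting in Lemma 2.2(c). These allow the classical threshold argument to work under a hard budget of tests.

## 2. Identical Distributions.

All our algorithms use the following procedure.

**Procedure Scan.** The input consists of items $1,\dots,m$ and cutoffs $\theta_1,\dots,\theta_m\in[0,1]$. Item $i$ is *good* if $u_i\ge\theta_i$, and *bad* otherwise.

> Set $i\leftarrow1$.
>
> Repeat $k$ times: test item $i$, and if its interval now lies in $[0,\theta_i)$, set $i\leftarrow i+1$.
>
> Return item $i$.

Let $J$ be the returned index. Then $J\le k+1=m$, and the items $1,\dots,J-1$ are all bad. We write
$$\beta=\mathbf{Pr}[\text{item }J\text{ is bad}].$$

For identical distributions, the algorithm $\mathrm{Scan}_{\mathrm{iid}}$ runs Scan on the first $m$ items with all cutoffs equal to $1-1/m$. It never consults the distribution.

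**Theorem 2.1.** *For identical distributions, $\mathrm{Scan}_{\mathrm{iid}}$ is a polynomial-time algorithm with*
$$\mathbf E[\mathrm{Scan}_{\mathrm{iid}}]\ \ge\ \frac{\gamma}{1+\gamma}\cdot\mathbf E[\mathrm{ProbeOPT}_{k+1}].$$

We begin with a lemma that holds for arbitrary distributions and cutoffs. Imagine testing item $i$ indefinitely. Let $T_i$ be the least $j\ge1$ such that, after $j$ tests, its interval lies in $[0,\theta_i)$ or in $[\theta_i,1)$. Thus $T_i$ is a function of $u_i$ alone, and it may count tests that Scan never performs.

**Lemma 2.2.** *The following hold for Scan.*

*(a) If each $X_i\ge0$ is a function of $u_i$ with mean $\mu_i$, then*
$$\mathbf E[X_1+\dots+X_J]=\mathbf E[\mu_1+\dots+\mu_J].$$

*(b) $\mathbf E[T_i]\le1/\gamma$ for every $i$.*

*(c) $\mathbf E[J]\ge\gamma m\beta$.*

*Proof.* (a) Scan never leaves a good item. It leaves a bad item $i$ after exactly $T_i$ tests, provided that this many remain. Hence, for $i\le m$,
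$$J\ge i\quad\Longleftrightarrow\quad\text{items }1,\dots,i-1\text{ are bad and }T_1+\dots+T_{i-1}\le k. \tag{2.1}$$
This event is independent of $u_i$. Both sides of (a) therefore equal $\sum_i\mathbf{Pr}[J\ge i]\,\mu_i$.

(b) Given the previous results, $u_i$ is uniform on its current interval. The next test splits that interval into two parts, each of conditional probability at least $\gamma$. At most one part has $\theta_i$ in its interior. If $u_i$ falls into a part that does not, the comparison is settled. Thus $\mathbf{Pr}[T_i>j]\le(1-\gamma)^j$, and summing over $j\ge0$ gives (b).

(c) Suppose item $J$ is bad. Scan spent $T_i$ tests on each item $i<J$ and fewer than $T_J$ on item $J$. It spent $k$ tests in total, so $T_1+\dots+T_J\ge k+1=m$. By (a) and (b),
$$m\beta\ \le\ \mathbf E[T_1+\dots+T_J]\ \le\ \mathbf E[J]/\gamma . \qquad ∎$$

*Proof of Theorem 2.1.* Let $G_i$ be the indicator that item $i$ is good. Since $G_1+\dots+G_J=G_J$, parts (a) and (c) of Lemma 2.2 give
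$$1-\beta=\mathbf E[J]/m\ge\gamma\beta .$$
Hence $\beta\le1/(1+\gamma)$ and $\mathbf E[J]/m\ge\gamma/(1+\gamma)$.

Put $t=Q_1(1-1/m)$. Good items have value at least $t$, and bad items have value at most $t$. So $\mathbf E[v_iG_i]=t/m+s_i(t)=(t+S(t))/m$. Applying (a) once more,
$$\mathbf E[v_J]\ \ge\ \mathbf E\Big[\sum_{i\le J}v_iG_i\Big]\ =\ \frac{\mathbf E[J]}{m}\,\bigl(t+S(t)\bigr).$$
Lemma 1.2 now gives the ratio. The algorithm performs $O(k)$ operations. ∎

## 3. General Distributions.

For general distributions we use a common threshold on the values and scan the items in order of surplus.

---

**Algorithm 3.1** $\mathrm{Scan}_{\mathrm{gen}}$

1. Find $t\ge0$ with $t=\gamma S(t)$.
2. Number the items so that $s_1(t)\ge\dots\ge s_n(t)$.
3. Run Scan on items $1,\dots,m$ with cutoffs $\theta_i=\mathbf{Pr}[v_i\le t]$.

---

The equation in line 1 has a unique solution, because $S$ is continuous, non-negative, and non-increasing.

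**Theorem 3.1.** *For all independent distributions, all $n$ and $k$, and every $c\in(0,1)$, $\mathrm{Scan}_{\mathrm{gen}}$ is a polynomial-time algorithm with*
$$\mathbf E[\mathrm{Scan}_{\mathrm{gen}}]\ \ge\ \frac{\gamma}{1+\gamma}\cdot\mathbf E[\mathrm{ProbeOPT}_{k+1}].$$

*Proof.* Write $s_i=s_i(t)$ and $S=S(t)$. Since $Q_i$ is non-decreasing, almost surely item $i$ is good exactly when $v_i>t$. All items before $J$ are bad, so
$$v_J\ \ge\ t\cdot\mathbf 1[\text{item }J\text{ is good}]+\sum_{i\le J}(v_i-t)^+ .$$
Taking expectations with Lemma 2.2(a) gives
$$\mathbf E[v_J]\ \ge\ (1-\beta)\,t+\mathbf E[s_1+\dots+s_J]. \tag{3.1}$$
The surpluses are sorted, so $s_1+\dots+s_J\ge JS/m$. By Lemma 2.2(c) and the choice of $t$,
$$\mathbf E[v_J]\ \ge\ (1-\beta)\,t+\beta\gamma S\ =\ t .$$
On the other hand, Lemma 1.2 gives $\mathbf E[\mathrm{ProbeOPT}_{k+1}]\le t+S=(1+1/\gamma)\,t$. This proves the ratio.

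For the running time, only line 1 needs comment. Sort $0$ and all support points. Between two consecutive points every $s_i(\cdot)$ is affine, so each pair of surpluses changes order at most once. Adding these crossing points yields polynomially many intervals on which $S(\cdot)$ is affine. We solve the linear equation $t=\gamma S(t)$ on each of them. ∎

The next example is not needed for the proof. It uses the gold-nugget distributions of [4] to show how much room for improvement is left.

**Example 3.2.** Take $k+1$ items, each worth $1/\varepsilon$ with probability $\varepsilon\le(1-c)^k$ and $0$ otherwise. As $\varepsilon\to0$, the expected value of the benchmark tends to $k+1$.

Under any testing algorithm, let $w_i$ be the conditional mean of item $i$. It equals $(1-c)^{-d}$ after $d$ tests that all answered "above", and $0$ after any answer "below". Consider
$$\Phi=1+\sum_i(w_i-1)^+\ \ge\ \max_iw_i ,$$
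which starts at $1$. Testing an item with $w_i=0$ leaves $\Phi$ unchanged. Testing one with $w_i\ge1$ increases it in expectation by $(1-c)\bigl(\frac{w_i}{1-c}-1\bigr)-(w_i-1)=c$. So no testing algorithm obtains more than $1+ck$ in expectation, and no ratio above $c$ holds for all $k$. ■

## 4. Sequential Testing.

In the sequential variant of [4], the order of the items is prescribed. An item may be skipped, but it cannot be tested once the algorithm has moved past it. Theorem 2.1 applies without change. Theorem 3.1 sorts the items, and we can avoid this by shortening the list.

**Theorem 4.1.** *For every prescribed order, a polynomial-time sequential algorithm obtains expected value at least $\frac{\gamma}{4(1+\gamma)}\cdot\mathbf E[\mathrm{ProbeOPT}_{k+1}]$.*

*Proof.* Choose $t$ and the cutoffs as in Algorithm 3.1. Keep the $\ell=\lceil\gamma m/2\rceil$ items of largest surplus. Their surpluses sum to at least $\ell S(t)/m\ge t/2$. Number them $1,\dots,\ell$ in the prescribed order and run Scan, returning item $\ell$ at once if it is reached. Then (2.1) holds for $i\le\ell$, so Lemma 2.2(a) and inequality (3.1) remain valid.

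By (2.1), if the returned item is bad, then $J=\ell$ or $T_1+\dots+T_{\ell-1}\ge m$. By Lemma 2.2(b) and Markov's inequality, the latter event has probability at most $(\ell-1)/(\gamma m)\le1/2$. Hence $\mathbf{Pr}[J=\ell]\ge\beta-1/2$, and (3.1) gives
$$\mathbf E[v_J]\ \ge\ (1-\beta)\,t+\Big(\beta-\frac12\Big)\frac t2\ \ge\ \frac t4 .$$
The benchmark is again at most $(1+1/\gamma)\,t$ in expectation. ∎

## 5. Conclusion.

The constant-factor relation between testing and probing follows from a single-threshold argument, once the algorithm is allowed to keep an item that it has not finished testing. For $c\le1/2$, Theorem 3.1 and Example 3.2 place the best ratio valid for all instances between $c/(1+c)$ and $c$. We leave its exact value open. For median tests it lies between $1/3$ and $1/2$.
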